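\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=29mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Finite-state processes with a prescribed spectral density]{A mixing finite-state process for every log-integrable spectral density, and the number of states it needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a spectral density with integrable logarithm, variance $\sigma^2$ and one-step prediction error $s^2$. We construct a stationary process with trivial tail $\sigma$-field whose spectral density is exactly $f$ and which takes at most $C\sigma/s$ equally spaced values, where $C$ is an absolute constant. No other spectrum is possible for a nonconstant finite-state process with trivial tail, and the order $\sigma/s$ cannot be improved in the worst case. We also prove that every spectral density, log-integrable or not, belongs to a factor of iid bounded by an absolute multiple of $\sigma$. This gives categorical processes in which each state except a base state has its own autocovariance at nonzero lags, arbitrary apart from having a spectral density and a small amplitude.
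\end{abstract}
\maketitle

\section{Introduction}

Models of long-range dependence are usually specified by their covariance, or by a spectral density $f$ on $\R/\Z$:
\[
\cov(X_0,X_n)=\int e(n\theta)f(\theta)\,d\theta,\qquad e(x):=e^{2\pi ix}.
\]
Two numbers attached to $f$ will be used throughout,
\begin{equation}\label{sig}
\sigma^2=\int f,\qquad s^2=\exp\int\log f .
\end{equation}
The first is the variance. By the Kolmogorov--Szeg\H{o} formula, the second is the mean square error of the best linear prediction of $X_0$ from the past. Fractional Gaussian noise (FGN) and stationary FARIMA processes have $s>0$, as does every nonzero one-sided moving average of white noise. We ask which covariances remain available when the process must have finitely many states and must forget its remote past, and how many states are needed.

Lee \cite{Lee22}, extending the binary construction in \cite{Lee21}, built a process on $\{0,\dots,m\}$ in which the indicator of each state $k\ge1$ has covariance exactly $c_k'|i-j|^{2H_k-2}$ for $i\ne j$. The binary construction was carried over to decreasing log-convex covariances in \cite{Lee23}. These covariances are positive. They cannot oscillate, and the variance of the partial sums grows at least linearly even when $H_k<1/2$; see also \cite{UFWL}.

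For two-valued processes, McMillan \cite{McM} described all covariances by an infinite system of inequalities; see \cite{EL} for other state spaces. This description is hard to apply and does not address ergodicity. Borichev, Sodin and Weiss \cite{BSW} showed that a gap or a sufficiently deep zero in the spectrum forces a finite-state process to be periodic, and asked for further restrictions. In signal processing, quantization errors are given a prescribed spectrum by dither and linear error feedback \cite{GC,LWV}. The usual bound on the number of output levels needs a bounded input and involves the $\ell^1$ norm of the feedback filter, which may be infinite when $s>0$.

We prove that whenever $s>0$, there is a stationary process with trivial tail, spectral density $f$, and at most $C\sigma/s$ states (Theorem \ref{main}). The covariance is matched at every lag, including lag zero. No white noise is added and no smoothness of $f$ is assumed. Consequently, among processes with trivial tail, finiteness of the state space puts no restriction on the covariance. The order $\sigma/s$ is optimal in the worst case, even if all mixing requirements are dropped. The states are real numbers chosen by the construction, and the marginal distribution is not prescribed.

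Several ideas in the proof come from elsewhere. The feedback rule of Proposition \ref{lift} uses the splitting argument of Karingula and Lovett \cite{KL}, which simplifies the proof of the Koml\'os conjecture by Guo, Fang and Lu \cite{GFL}. It also uses the cosine weight and Fisher information method of Smirnov and Vershynin \cite{SV}. Related finite-dimensional rounding results appear in \cite{Er}. The three equal weights in Proposition \ref{round} are a form of triangular dither \cite{LWV}, and one step of that proof adapts the principle that a tight cocycle is a coboundary \cite{MS}.

Section 2 states the three steps of the construction and derives the main theorem. Section 3 contains the converse and the lower bounds. Section 4 treats categorical processes and their counts, and Section 5 concludes. The longer proofs are collected in Section 6.

Processes are real, strictly stationary and indexed by $\Z$ unless stated otherwise. A spectral density is an even, nonnegative, integrable function. The tail of $X$ is $\bigcap_n\sigma(X_i:i\le n)$; a trivial tail implies mixing of all orders. All $\sigma$-fields are taken modulo null sets. For a real sequence $b$ we write $\hat b(\theta)=\sum_jb_je(j\theta)$. A process $Y$ is \emph{dominated by} a spectral density $g$ if
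\[
E\Big(\sum_jb_jY_j\Big)^2\le\int|\hat b|^2g
\]
for all finitely supported $b$. By Herglotz's theorem, this holds exactly when $Y$ has mean zero and a spectral density $f_Y\le g$.

\section{Finite-state stationary process with a prescribed spectral density}

We first build a bounded real process with the required spectrum. We then couple copies of it so that a weighted sum of the copies is an integer at all times.

\begin{definition}
Let $\omega=(\omega_n)$, the \emph{environment}, and $\xi=(\xi_n)$, the \emph{noise}, be independent iid sequences of finite or infinite real vectors, with $\xi_0$ symmetric. Let $S$ be the shift and let $\F_n=\sigma(\omega,\ \xi_i:i\le n)$. A function of $(\omega,\xi)$ is \emph{odd} if it changes sign under $\xi\mapsto-\xi$. A process $V_n=V_0\circ S^n$ on such a space is a \emph{factor of iid}. We call it \emph{causal} if $V_0$ is odd and $\F_0$-measurable.
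\end{definition}

A causal process may thus use the whole environment, but only the past and present noise. A uniformly convergent sum of independent causal processes is causal on the product space. Approximation by functions of $\omega$ and finitely many $\xi_i$ gives
\begin{equation}\label{rev}
E[F\mid\F_m]\longrightarrow E[F\mid\omega]\quad\text{in }L^2\text{ as }m\to-\infty,\qquad F\in L^2 .
\end{equation}

\begin{thm}\label{bdd}
For every spectral density $f$ there is a centered factor of iid $Y$ with spectral density $f$ and $|Y_n|\le3200\,\sigma$. If $s>0$, then $Y$ can be chosen causal.
\end{thm}

\begin{rem}
Without the bound, a Gaussian moving average will do; see \cite{BV} for general graphs. Without ergodicity, a cosine with random frequency and phase will do; compare \cite[Section 6.1]{BSW}. The two properties cannot be combined for all continuous spectral measures, since some singular ones force an ergodic process to be Gaussian \cite{FS}.
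\end{rem}

The second step produces a bounded process whose innovations are uniform, with size comparable to $s$.

\begin{prop}\label{lift}
Let $\sigma=1$ and $s>0$. There is a causal process $U$, with noise $\xi_n$ uniform on $[-1,1]$, such that $|U_n|\le1$, $U$ is dominated by $8f$, and $U_0-\frac{s}{112}\xi_0$ is $\F_{-1}$-measurable.
\end{prop}

The third step passes to integer values. Put
\[
t_1=t_2=t_3=1,\qquad t_j=j^{-2}\ \ (j\ge4),\qquad \tau^2=\sum_jt_j^2 .
\]
Note that $\sum_jt_j<4$.

\begin{prop}\label{round}
Let $V$ be a bounded causal process with spectral density $f_V$, and suppose that
\begin{equation}\label{sinc}
\big|E[e(\alpha V_0)\mid\F_{-1}]\big|\le\Big|\frac{\sin\pi\alpha}{\pi\alpha}\Big|\qquad(\alpha\ne0).
\end{equation}
Then there is a centered integer-valued stationary process $X$ with trivial tail, spectral density $\tau^2f_V$, and $|X_n|\le4\|V_0\|_\infty$. Its entropy rate is at least $\log(5/4)$.
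\end{prop}

\begin{rem}
Rounding one time step after another need not give a trivial tail. Take $V_n=\xi_n-\xi_{n-1}$, and couple copies so that $\sum_jt_jV_n^j\in\Z$ for all $n$. Then $\sum_jt_j\xi^j_n \bmod 1$ does not change with time. This is the obstruction familiar from Tsirelson's equation \cite{Yor}. The proof identifies a group of such quantities for a general $V$, sets them all to zero, and shows that no other information about the noise survives in the tail.
\end{rem}

\begin{thm}\label{main}
Let $f$ be a spectral density with $\int\log f>-\infty$, and define $\sigma,s$ by \eqref{sig}. There is a centered stationary process $X$ with the following properties.

i. Its spectral density is $f$.

ii. Its values lie in an arithmetic progression with at most $5\cdot10^6\,\sigma/s$ terms.

iii. Its tail is trivial, and its entropy rate is at least $\log(5/4)$.
\end{thm}

\begin{proof}
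By scaling, assume $\sigma=1$, so that $s\le1$. Take $U$ from Proposition \ref{lift}. The density $f-f_U/9$ lies between $f/9$ and $f$, so it is log-integrable. Theorem \ref{bdd} gives a causal process $Y$ with this density and $|Y_n|\le3200$. Take $Y$ independent of $U$ and set
\[
V=\frac{168}{s}\Big(Y+\frac U3\Big).
\]
Then $V$ is causal and $f_V=(168/s)^2f$. If $\xi$ is the noise of $U$, then $V_0$ is the sum of $\xi_0/2$, a multiple of $Y_0$, and an $\F_{-1}$-measurable variable. Since $\xi_0$ is independent of $(Y_0,\F_{-1})$, condition \eqref{sinc} holds. The process given by Proposition \ref{round} lies in a set of at most $8\cdot168\cdot3201/s+1\le5\cdot10^6/s$ consecutive integers. Multiply it by $s/(168\tau)$.
\end{proof}

\section{The number of states and other properties}

The hypothesis of Theorem \ref{main} is necessary.

\begin{thm}\label{char}
For a covariance function $\gamma$ with $\gamma(0)>0$, the following are equivalent.

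i. $\gamma$ is the covariance of a finite-state stationary process with trivial tail.

ii. $\gamma$ is the covariance of a square-integrable stationary process with trivial tail.

iii. $\gamma$ has a spectral density $f$, and $\int\log f>-\infty$.
\end{thm}

\begin{proof}
Clearly i implies ii. Assume ii and center the process. A variable in the closed linear span of $(X_i)_{i\le n}$ for every $n$ is tail measurable and centered, so it is zero. By the Wold--Kolmogorov theorem \cite{Doob}, this is equivalent to iii. Finally, iii implies i by Theorem \ref{main}.
\end{proof}

The bound on the number of states has the right order in two senses.

\begin{thm}\label{lower}
i. For every $r\ge15$ there is a spectral density with $\sigma/s\le r$ such that every stationary process with this density takes more than $r/15$ values.

ii. There is an absolute constant $c>0$ with the following property. If a stationary process has a spectral density with $s>0$, entropy rate at least $\log(5/4)$, and values in an arithmetic progression with $q$ terms, then $q\ge c\,\sigma/s$.
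\end{thm}

Part i allows arbitrary real states and assumes no ergodicity. Part ii shows that, among processes of the kind constructed in Theorem \ref{main}, the order $\sigma/s$ is optimal for each individual $f$.

As an example, consider FARIMA$(0,d,0)$ with $|d|<1/2$. Here $\sigma^2/s^2=\Gamma(1-2d)/\Gamma(1-d)^2$. Its covariance is therefore that of a process with trivial tail and $O((1-H)^{-1/2})$ states, where $H=d+1/2$.

\section{Fractional multinomial distribution with general covariances}

Theorem \ref{bdd} lets us keep the product rule of \cite{Lee22} while replacing the power laws by general correlation functions.

\begin{thm}\label{cat}
Let $p_0,\dots,p_m>0$ sum to one. For $1\le k\le m$, let $r_k$ be a correlation function having a spectral density, and let $v_k\ge0$ satisfy
\[
3200\sqrt{v_k}\le p_k,\qquad 3200\sum_{k=1}^m\sqrt{v_k}\le p_0 .
\]
There is a factor of iid $X$ on $\{0,\dots,m\}$ with $P(X_i=k)=p_k$ and
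\[
\cov(I_{\{X_i=k\}},I_{\{X_j=k\}})=v_kr_k(i-j)\qquad(i\ne j,\ k\ge1).
\]
For pairwise disjoint finite sets $A_1,\dots,A_m\subset\Z$, the $m$ events $\bigcap_{i\in A_k}\{X_i=k\}$ are independent.
\end{thm}

\begin{proof}
Take independent processes $Y^k$ from Theorem \ref{bdd}, with covariances $v_kr_k$. Given these, draw the $X_i$ independently, choosing $k\ge1$ with probability $p_k+Y_i^k$ and $0$ with probability $p_0-\sum_kY_i^k$. These numbers are nonnegative by assumption. For disjoint sets $A_k$, possibly empty, the probability that $X=k$ on $A_k$ for every $k\ge1$ is $\prod_kE\prod_{i\in A_k}(p_k+Y_i^k)$. All the claims follow.
\end{proof}

For power laws, \cite{Lee22} allows much larger amplitudes; the gain here is the freedom in $r_k$. If $r_k$ is the FGN correlation with index $H_k$, the counts $N_k=\sum_{i=1}^nI_{\{X_i=k\}}$ satisfy, for every $n$ and distinct $k,k'\ge1$,
\[
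\var N_k=\big(p_k(1-p_k)-v_k\big)n+v_kn^{2H_k},\qquad \cov(N_k,N_{k'})=-np_kp_{k'} .
\]
The linear term disappears if indicators are replaced by numerical scores on a larger state space. Given any $H_1,\dots,H_m\in(0,1)$, apply Theorem \ref{main} independently to the corresponding FGN densities. The resulting vector process has finitely many states and trivial tail. The partial sums of its $k$th coordinate have variance exactly $n^{2H_k}$, also when $H_k<1/2$.

\section{Conclusion}

Finite-state processes with trivial tail have the same covariance functions as all square-integrable stationary processes with trivial tail. The number of states needed to realize every spectral density with $\sigma/s\le r$ is of order $r$. The construction uses compactness and is not a simulation algorithm, and we have not optimized the constants. We do not know whether the process in Theorem \ref{main} can always be chosen to be a factor of iid.

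\section{Proofs}

We use the following known results. Here $\gamma_N$ is the standard Gaussian measure on $\R^N$.

\begin{itemize}
\item[(a)] A log-integrable spectral density equals $|\hat\psi|^2$ for a real $\psi\in\ell^2$ supported on the nonnegative integers \cite{Doob}.
\item[(b)] For symmetric closed convex sets, $\gamma_N(K\cap K')\ge\gamma_N(K)\gamma_N(K')$ \cite{Roy}.
\item[(c)] Marginals of log-concave functions are log-concave. A probability density which is an even log-concave function times the $N(0,\Sigma)$ density has second moment matrix at most $\Sigma$ \cite{BL}.
\item[(d)] If $\gamma_N(K)>0$, there is a map $\Phi$ carrying $\gamma_N$ to $\gamma_N(\cdot\mid K)$, whose $n$th coordinate depends only on $x_1,\dots,x_n$, with $\int|\Phi(x)-x|^2d\gamma_N\le-2\log\gamma_N(K)$ \cite{Tal,BKM}.
\item[(e)] A tight sequence of real variables $T_n(x)$ on a standard probability space has a subsequence along which $E\phi(x,T_n)\to E\int\phi(x,t)\,\nu_x(dt)$, for some probability kernel $\nu$ and all bounded $\phi$ measurable in $x$ and continuous in $t$ \cite{JM}.
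\item[(f)] The tail of a finite-state stationary process is a factor of zero entropy, and an iid sequence has no nontrivial factor of zero entropy \cite{RS}.
\end{itemize}

The first lemma turns finite constructions into stationary ones on the same probability space. The odd part of $F$ is $\frac12(F(\omega,\xi)-F(\omega,-\xi))$.

\begin{lem}\label{avg}
Suppose that for infinitely many $N$ there are functions $y_1^N,\dots,y_N^N$ of $(\omega,\xi)$ with $|y_n^N|\le R$ and
\[
E\Big(\sum_{n=1}^Nb_ny_n^N\Big)^2\le\int|\hat b|^2g\qquad(b\in\R^N).
\]
Let $Y_0$ be the odd part of a weak $L^2$ limit point of $\bar y^N=N^{-1}\sum_ny_n^N\circ S^{-n}$. Then $Y_n=Y_0\circ S^n$ is bounded by $R$ and dominated by $g$. If every $y_n^N$ is $\F_n$-measurable, then $Y$ is causal.
\end{lem}

\begin{proof}
Put $y_n^N=0$ for $n\notin[1,N]$. For a fixed finitely supported $b$,
\[
\sum_jb_j\,\bar y^N\circ S^j=\frac1N\sum_l\Big(\sum_jb_jy^N_{j+l}\Big)\circ S^{-l}.
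\]
For at most $N$ values of $l$, the shifted support of $b$ lies in $[1,N]$, and then the inner sum has $L^2$ norm at most $(\int|\hat b|^2g)^{1/2}$. The other terms contribute $O(1/N)$. The resulting bound, the bound by $R$, and $\F_0$-measurability pass to weak limits and to odd parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bdd}]
Assume $\int f=1$. We first find a bounded process that accounts for a fixed fraction of the variance.

\emph{Step 1: frequency bands.} Divide $[0,1/2]$ into $L$ equal intervals $I_i$. Put
\[
B_i=I_i\cup(-I_i),\qquad w_i=\int_{B_i}f,\qquad g_i=\min(f,Lw_i)1_{B_i}.
\]
Since $\sum_iLw_i1_{B_i}\to f$ in $L^1$, we can fix $L$ with $\sum_i\int g_i\ge1/2$. Discard the indices with $w_i=0$, and let $h_i=g_i/w_i+\min(f,1)/L$. Then
\begin{equation}\label{h}
\sum_ih_i\le2L,\qquad \sum_iw_ih_i\le2f,\qquad \sum_iw_i\int h_i\ge\frac12 .
\end{equation}
Choose real $\psi_i\in\ell^2$ with $|\hat\psi_i|^2=h_i$. If $s>0$, use (a) to choose them supported on the nonnegative integers.

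Let the noise be standard Gaussian and put $G^{(i)}=\psi_i*\xi$. We claim that
\begin{equation}\label{max}
\Big\|\max_{0\le n<L}|G_n^{(i)}|\Big\|_2\le5 .
\end{equation}
In law, $G^{(i)}$ is a sum of two independent Gaussian processes, with densities $g_i/w_i$ and $\min(f,1)/L$. The second contributes at most $1$ to \eqref{max}. By the spectral representation, the first is $2\operatorname{Re}(e(n\theta_i)Z_n)$, where $\theta_i$ is the midpoint of $I_i$, $\|Z_0\|_2\le2^{-1/2}$, and $\|Z_{n+1}-Z_n\|_2\le2^{-1/2}\pi/(2L)$. It contributes at most $\sqrt2(1+\pi/2)<4$.

\emph{Step 2: switching slowly between bands.} Let $\chi_n$ be the stationary chain that is redrawn from $(w_i)$ with probability $\eta>0$ at each step and otherwise stays put. It can be realized as a shift-equivariant function of an iid environment $\omega$. Define
\[
(Ax)_n=\sum_l\psi_{\chi_l}(n-l)x_l,\qquad G=A\xi,\qquad G^N=A(\xi1_{[1,N]}).
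\]
Since $Ax=\sum_i\psi_i*(x1_{\{\chi=i\}})$, the Cauchy--Schwarz inequality on the Fourier side gives $\|A\|^2\le2L$ on $\ell^2$. Also, by \eqref{h},
\begin{equation}\label{adj}
E|A^*b|^2=\sum_iw_i\int|\hat b|^2h_i\le2\int|\hat b|^2f,\qquad EG_0^2\ge\frac12 .
\end{equation}
There are finitely many $\psi_i$, all in $\ell^2$. Hence
\begin{equation}\label{small}
\lim_{\eta\to0}\sum_{n=0}^{L-1}E\big(G_n-G_n^{(\chi_0)}\big)^2=0,\qquad
\lim_{N\to\infty}\frac1N\sum_{n=1}^NE\big(G_n-G_n^N\big)^2=0 .
\end{equation}

Let $N$ be a multiple of $L$, and divide $[1,N]$ into blocks of length $L$. Call a block with first site $l$ \emph{good} if the sum over the block of $E[(G_n^N-G_n^{(\chi_l)})^2\mid\omega]$ is at most $1$. Define the \emph{cost} of a block as
\[
-\log P\big(|G_n^N|\le200\text{ throughout the block}\mid\omega\big).
\]
By \eqref{max} and Chebyshev's inequality, a good block costs at most $-\log(1-36/200^2)<0.001$. Each $G_n^N$ has conditional variance at most $2L$. So by (b), the cost of every block is bounded by a number depending only on $L$. By \eqref{small}, we can therefore fix $\eta$ so small that the expected total cost is at most $0.002N/L$ for all large $N$. Another use of (b) shows that
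\[
K_\omega=\{x\in\R^N:|(Ax)_n|\le200\text{ for }1\le n\le N\}
\]
satisfies $E[-\log\gamma_N(K_\omega)]\le0.002N/L$.

\emph{Step 3: conditioning.} The set $K_\omega$ depends only on $\chi_1,\dots,\chi_N$. Take the corresponding map $\Phi$ from (d), and put $y^N=A\Phi(\xi_1,\dots,\xi_N)$. Then $|y_n^N|\le200$ for $1\le n\le N$. If $s>0$, then $y_n^N$ is $\F_n$-measurable. By (c) and \eqref{adj}, Lemma \ref{avg} applies with $g=2f$. Moreover,
\[
\sum_{n=1}^NE(y_n^N-G_n^N)^2\le2L\cdot0.004N/L=0.008N .
\]
With \eqref{small}, this gives $\|\bar y^N-G_0\|_2\le0.1$ for large $N$. Since $G_0$ is odd, the process $Y$ of Lemma \ref{avg} has $\|Y_0-G_0\|_2\le0.1$, so $\|Y_0\|_2\ge1/2$. Thus $Y/2$ is bounded by $100$, is dominated by $f/2$, and has variance at least $1/16$.

\emph{Step 4: iteration.} Put $f_0=f$. Apply Steps 1--3, after scaling, to $f_r$. This gives a process $Y^r$ bounded by $100(\int f_r)^{1/2}$, such that $f_{r+1}:=f_r-f_{Y^r}$ satisfies
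\[
f_r/2\le f_{r+1}\le f_r,\qquad \int f_{r+1}\le\frac{15}{16}\int f_r .
\]
If $f$ is log-integrable, so is every $f_r$, and every $Y^r$ is causal. Take the $Y^r$ independent. Their sum has spectral density $f$ and is bounded by $100\sum_{r\ge0}(15/16)^{r/2}<3200$.
\end{proof}

The next lemma is an adaptation of \cite[Lemma 1.4]{KL}, with the same splitting operation. Here the signs are arbitrary, and a drift is chosen before each sign is revealed.

\begin{lem}\label{split}
Let $\rho$ be a probability density on $\R^N$ that vanishes outside a convex set $K$. Suppose that $\|\rho(\cdot+v_i)-\rho(\cdot-v_i)\|_1\le1$ for $1\le i\le r$. Then there are a point $x_0$ and real functions $a_i=a_i(\varepsilon_1,\dots,\varepsilon_{i-1})$ such that
\[
x_0+\sum_{i=1}^r(a_i+\varepsilon_i/4)v_i\in K\qquad\text{for all }\varepsilon\in\{-1,1\}^r .
\]
\end{lem}

\begin{proof}
We prove a more general statement by induction on $r$. Consider finitely many nonnegative functions $\rho_\lambda$ with masses $m_\lambda$ summing to one, such that
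\begin{equation}\label{shift}
\sum_\lambda\|\rho_\lambda(\cdot+v_i)-\rho_\lambda(\cdot-v_i)\|_1\le1\qquad(i\le r).
\end{equation}
Functions of mass zero are always discarded. Let $K_\lambda$ be the convex hull of $\{\rho_\lambda>0\}$. The claim is that the conclusion holds for the Minkowski sum $K=\sum_\lambda m_\lambda K_\lambda$. For $r=0$, take any point of $K$.

For $r\ge1$, write $v=v_r$ and replace each $\rho_\lambda$ by the two functions
\[
\rho_\lambda^+=\tfrac12\max\{\rho_\lambda(\cdot+v),\rho_\lambda(\cdot-v)\},\qquad
\rho_\lambda^-=\tfrac12\min\{\rho_\lambda(\cdot+v),\rho_\lambda(\cdot-v)\}.
\]
Their masses satisfy $m_\lambda^++m_\lambda^-=m_\lambda$, and $\beta:=\sum_\lambda m_\lambda^-\ge1/4$ by \eqref{shift}. Sorting two pairs of numbers does not increase their $\ell^1$ distance. So the new family satisfies \eqref{shift}, and induction gives
\[
y=x_0+\sum_{i<r}(a_i+\varepsilon_i/4)v_i\in\sum_\lambda\big(m_\lambda^+K_\lambda^++m_\lambda^-K_\lambda^-\big).
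\]
We have $K_\lambda^+\subset K_\lambda+[-v,v]$ and $K_\lambda^-+[-v,v]\subset K_\lambda$. Thus
\[
y=\sum_\lambda\big(m_\lambda^+(x_\lambda+c_\lambda v)+m_\lambda^-z_\lambda\big),\qquad x_\lambda\in K_\lambda,\quad z_\lambda\pm v\in K_\lambda .
\]
Put $a_r=-\sum_\lambda m_\lambda^+c_\lambda$, which depends only on the earlier signs. Then
\[
y+\Big(a_r\pm\frac14\Big)v=\sum_\lambda\Big(m_\lambda^+x_\lambda+m_\lambda^-\Big(z_\lambda\pm\frac{v}{4\beta}\Big)\Big)\in K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{lift}]
Let $g=\min(f,1)$. Since $\log g\ge\log f-f$, we have $\exp\int\log g\ge s^2/4$. Let $\Sigma$ be the $N\times N$ covariance matrix of $g$, so that $0<\Sigma\le I$. Write $\Sigma=\Lambda\Lambda^{\top}$ with $\Lambda$ lower triangular and positive on the diagonal. The number $\Lambda_{ii}^2$ is a prediction error from a finite past, so $\Lambda_{ii}\ge s/2$. Let $v_i$ be the $i$th column of $\Lambda$ multiplied by $s/(28\Lambda_{ii})$. Its first $i-1$ entries vanish, its $i$th entry is $s/28$, and
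\begin{equation}\label{v}
|v_i|^2\le v_i^\top\Sigma^{-1}v_i\le14^{-2}.
\end{equation}

Consider the probability density
\[
\rho(x)\propto\exp\big(-\tfrac12x^\top\Sigma^{-1}x\big)\prod_{j=1}^N\cos^2(\pi x_j/2)\,1_{[-1,1]}(x_j).
\]
By (c), its second moment matrix is at most $\Sigma$. Also by (c), the density of $x_j$ is $\cos^2(\pi x_j/2)$ times an even log-concave function. The latter is nonincreasing in $|x_j|$, while $\sec^2(\pi x_j/2)$ is increasing in $|x_j|$. Hence
\[
E_\rho\sec^2(\pi x_j/2)\le\frac{\int_{-1}^1dx}{\int_{-1}^1\cos^2(\pi x/2)\,dx}=2 .
\]
Both $\rho$ and its gradient vanish on the boundary of the cube. Integration by parts gives, for $v\in\R^N$,
\[
\|\partial_v\rho\|_1^2\le\int\frac{(\partial_v\rho)^2}{\rho}=E_\rho[-\partial_v^2\log\rho]\le v^\top\Sigma^{-1}v+\pi^2|v|^2 .
\]
By \eqref{v}, $\|\rho(\cdot+v_i)-\rho(\cdot-v_i)\|_1\le2\sqrt{11}/14<1/2$.

Let $\mathcal U$ be the compact convex set of maps $u:\{-1,1\}^N\to[-1,1]^N$ for which $u_i(\varepsilon)-s\varepsilon_i/112$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$, for every $i$. Fix a positive semidefinite matrix $Q$. By Markov's inequality, the convex set
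\[
K=\{x\in[-1,1]^N:x^\top Qx\le8\tr(Q\Sigma)\}
\]
has $\rho$-probability at least $7/8$. Conditioning on $K$ changes $\rho$ by at most $1/4$ in $L^1$. So Lemma \ref{split} applies to the conditioned density and $v_1,\dots,v_N$. By the triangular form of the $v_i$, it gives a map $u\in\mathcal U$ with values in $K$. For independent fair signs we obtain
\begin{equation}\label{Q}
\tr\big(Q\,E[uu^\top]\big)\le8\tr(Q\Sigma).
\end{equation}

The set $\{E[uu^\top]+P:u\in\mathcal U,\ P\ge0\}$ is closed. It is convex because $u\mapsto uu^\top$ is convex in the matrix order. If it did not contain $8\Sigma$, strict separation would give a positive semidefinite $Q$ for which \eqref{Q} fails for every $u\in\mathcal U$. Hence some $u\in\mathcal U$ has $E[uu^\top]\le8\Sigma$.

Given the uniform noise $\xi$, draw independent signs $\varepsilon_i$ with means $\xi_i$. Unconditionally they are independent and fair. Put $y_i^N=E[u_i(\varepsilon)\mid\xi]$. Then $|y_i^N|\le1$, the variable $y_i^N-s\xi_i/112$ is $\F_{i-1}$-measurable, and $y^N$ has second moment matrix at most $8\Sigma$ by Jensen's inequality. Let $U$ be the process given by Lemma \ref{avg}. The $\F_{-1}$-measurability of $\bar y^N-s\xi_0/112$ passes to weak limits and odd parts, so $U$ has all the required properties.
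\end{proof}

\begin{proof}[Proof of Proposition \ref{round}]
By \eqref{sinc}, $V_i\bmod1$ is uniform conditionally on $\F_{i-1}$.

\emph{Step 1: a group of integer sequences.} Consider integer sequences $k=(k_i)_{i\in\Z}$ that vanish for all large positive $i$. Let $k^{>m}$ be $k$ with its entries at $i\le m$ replaced by zero. Say that $k\in\Gamma$ if there is an odd real variable $W_k$ with $E|W_k|^{1/2}<\infty$ such that
\begin{equation}\label{W}
W_k-\sum_{i>m}k_iV_i\quad\text{is $\F_m$-measurable for every }m\in\Z .
\end{equation}
The difference of two such variables is odd and, by \eqref{rev}, a function of $\omega$. So it is zero, and $W_k$ is unique. It follows that $\Gamma$ is a shift-invariant group, and that $k\mapsto W_k$ is additive and shift-equivariant. Every finitely supported $k$ belongs to $\Gamma$, with $W_k=\sum_ik_iV_i$.

If $r$ is the last nonzero index of $k\in\Gamma\setminus\{0\}$, then \eqref{W} shows that
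\begin{equation}\label{orth}
W_k\text{ is $\F_r$-measurable},\qquad E[e(W_k)\mid\F_{r-1}]=0 .
\end{equation}
Thus the functions $e(W_k)$ are orthonormal, also conditionally on $\omega$. In particular $\Gamma$ is countable. The map $\Theta:k\mapsto W_k\bmod1$ is a random element of the compact dual group of $\Gamma$, and it has the Haar distribution.

\emph{Step 2: the coupling.} Take independent copies $x^j=(\omega^j,\xi^j)$, $j\ge2$, of $x=(\omega,\xi)$. A superscript $j$ on $V$ or $W_k$ means evaluation at $x^j$. Since $\sum_{j\ge1}\min(1,u/j^2)\le2\sqrt u$ for $u\ge0$,
\begin{equation}\label{sum}
\sum_jE\min(1,t_j|W_k|)<\infty\qquad(k\in\Gamma).
\end{equation}
Hence $\sum_{j\ge2}t_jW_k^j$ converges absolutely almost surely. Reducing modulo one defines a random element $\Theta'$ of the dual group. It is Haar distributed, because $t_2=1$. Now draw $x^1$ from the conditional law of $x$ given $\Theta=-\Theta'$. Write $\mathbf E$ for expectation in this coupling. Every $x^j$ has the original law, and
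\begin{equation}\label{int}
\sum_{j\ge1}t_jW_k^j\in\Z\qquad\text{almost surely, for every }k\in\Gamma .
\end{equation}

Call a sequence of complex functions $F_j$ of $x$ \emph{admissible} if $|F_j|\le1$ and $\sum_j\|F_j-1\|_\infty<\infty$. In $L^2$ of the Haar measure,
\[
E[F_1\mid\Theta=\theta]=\sum_{k\in\Gamma}E[F_1e(W_k)]\,e(-\theta(k)).
\]
Substituting $\theta=-\Theta'$ gives, for admissible sequences,
\begin{equation}\label{fourier}
\mathbf E\prod_jF_j(x^j)=\sum_{k\in\Gamma}\ \prod_jE[F_j\,e(t_jW_k)].
\end{equation}
The sum converges absolutely, by Bessel's inequality for $j=1,2$.

Formula \eqref{fourier} shows that the coupling is shift-invariant. If one of $F_1,F_2,F_3$ depends only on the environment, only the term $k=0$ remains. So the $x^j$ are pairwise independent, and the environments $\omega^j$ are jointly independent. Define
\[
X_n=\sum_{j\ge1}t_jV_n^j .
\]
It is stationary, centered and bounded by $4\|V_0\|_\infty$. It is integer-valued by \eqref{int}, and pairwise independence gives the spectral density $\tau^2f_V$.

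\emph{Step 3: conditioning on the past.} Let $\G_m$ be generated by the copies of $\F_m$. For $m<0$, let $\Gamma_m$ be the group of integer sequences supported in $(m,0]$. For an admissible sequence of $\F_0$-measurable functions, put $F=\prod_jF_j(x^j)$ and
\[
a_m^j(k)=E[F_j\,e(t_jW_k)\mid\F_m](x^j),\qquad k\in\Gamma .
\]
We claim that
\begin{equation}\label{cond}
\mathbf E[F\mid\G_m]=\sum_{k\in\Gamma_m}\prod_ja_m^j(k).
\end{equation}
By \eqref{orth}, the $e(W_k)$ with $k\in\Gamma_m$ are orthonormal conditionally on $\F_m$. Therefore
\begin{equation}\label{bessel}
\sum_{k\in\Gamma_m}|a_m^j(k)|^2\le1\qquad(j=1,2),
\end{equation}
and the absolute values of the terms in \eqref{cond} sum to at most one.

Multiply the $k$th term by $\prod_jA_j(x^j)$, where $(A_j)$ is admissible and $\F_m$-measurable. Apply \eqref{fourier}, with summation index $l\in\Gamma$. By \eqref{orth}, only $l$ supported in $(-\infty,m]$ contribute, and such an $l$ contributes $\prod_jE[A_jF_j\,e(t_jW_{k+l})]$. The sums $k+l$ run exactly once through the elements of $\Gamma$ supported in $(-\infty,0]$. By \eqref{fourier} and \eqref{orth}, the total is $\mathbf E[F\prod_jA_j(x^j)]$. This proves \eqref{cond}.

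Take $m=-1$ and $F_j=e(t_jV_0/2)$. Then \eqref{cond} and \eqref{sinc} give
\[
\big|\mathbf E[(-1)^{X_0}\mid\G_{-1}]\big|\le\sum_{n\in\Z}\big(\pi|n+\tfrac12|\big)^{-3}<\frac35 .
\]
Each value of $X_0$ thus has probability at most $4/5$ given the past. This proves the entropy bound.

\emph{Step 4: the terms that survive as $m\to-\infty$.} From now on, suppose that $F_j=1$ for $j>J$, where $J\ge3$. Fix $\delta\in(0,1)$, and put
\[
\mathcal A=\big\{k\in\Gamma:\ k_i=0\text{ for }i>0,\quad\|E[F_3\,e(W_k)\mid\omega]\|_2\ge\delta\big\}.
\]
This set is finite by Bessel's inequality conditionally on $\omega$. We claim that, for all sufficiently negative $m$,
\begin{equation}\label{claim}
\prod_{j\ge3}\|a_m^j(l)\|_2<\delta\qquad\text{for every }l\in\Gamma_m\setminus\{k^{>m}:k\in\mathcal A\}.
\end{equation}
Let $m_n\to-\infty$, and let $l_n\in\Gamma_{m_n}$ be such that the product is at least $\delta$. It suffices to find $k\in\mathcal A$ with $l_n=k^{>m_n}$ along a subsequence.

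Let $D_n$ be the difference of two copies of $W_{l_n}$ that are conditionally independent given $\F_{m_n}$. For $j>J$ we have $\|a_{m_n}^j(l_n)\|_2^2=E\cos(2\pi D_n/j^2)$. Hence
\[
\delta^2\le\exp\Big(-E\sum_{j>J}\big(1-\cos(2\pi D_n/j^2)\big)\Big).
\]
For every real $u$,
\[
\sum_{j>J}\big(1-\cos(2\pi u/j^2)\big)\ge\tfrac12|u|^{1/2}-J .
\]
This is trivial if $|u|<J^2$. Otherwise, each integer $j$ between $\sqrt{2|u|}$ and $2\sqrt{|u|}$ exceeds $J$ and contributes at least one. Thus $E|D_n|^{1/2}$ is bounded. Let $T_n$ be $W_{l_n}$ minus a conditional median given $\F_{m_n}$. The symmetrization inequality $P(|T_n|>u)\le2P(|D_n|>u)$ gives
\begin{equation}\label{tight}
\sup_nE|T_n|^{1/2}<\infty .
\end{equation}

We show by downward induction on $i\le0$ that the entry $l_{n,i}$ is bounded in $n$. Suppose this holds for the later entries. Once $m_n<i$, the variable $T_n$ is the sum of $l_{n,i}V_i$, an $\F_{i-1}$-measurable variable, and a variable bounded by a constant $C_i$. Given $\F_{i-1}$, the probability that $V_i$ lies in an interval is at most the length of that interval. So, if $l_{n,i}\ne0$,
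\[
P(|T_n|\le R)\le2(R+C_i)/|l_{n,i}| .
\]
By \eqref{tight}, the left side is at least $1/2$ for a fixed large $R$. This completes the induction. Passing to a subsequence, we may assume that $l_n$ converges entrywise to an integer sequence $k$ supported in $(-\infty,0]$.

We next show that $k\in\Gamma$. By \eqref{tight} and (e), we may assume that $T_n$ has a limiting kernel $\nu_x$. Fix $m$, and put $Z=\sum_{i>m}k_iV_i$. For large $n$, the variable $T_n-Z$ is $\F_m$-measurable. For bounded continuous $h$, the function $\int h(t-Z(x))\,\nu_x(dt)$ is the weak $L^2$ limit of $h(T_n-Z)$, so it is $\F_m$-measurable too. Thus the translate of $\nu_x$ by $-Z(x)$ is an $\F_m$-measurable random measure. The least median $M(x)$ of $\nu_x$ therefore satisfies \eqref{W}. By \eqref{tight},
\[
E|M|^{1/2}\le2E\int|t|^{1/2}\,\nu_x(dt)<\infty .
\]
Since $V$ is odd, the odd part of $M$ has the same two properties. Hence $k\in\Gamma$.

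Let $r_n$ be the last nonzero index of $l_n-k$, or $-\infty$ if $l_n=k$. Then $r_n\to-\infty$. With $\Psi=F_3\,e(W_k)$, we have
\[
a_{m_n}^3(l_n)=E[\Psi\,e(W_{l_n-k})\mid\F_{m_n}](x^3).
\]
Suppose that $r_n>m_n$. By \eqref{orth}, we may replace $\Psi$ here by $E[\Psi\mid\F_{r_n}]$, while replacing it by $E[\Psi\mid\omega]$ gives zero. So
\[
\delta\le\|a_{m_n}^3(l_n)\|_2\le\big\|E[\Psi\mid\F_{r_n}]-E[\Psi\mid\omega]\big\|_2 .
\]
By \eqref{rev}, this fails for large $n$. Hence eventually $r_n\le m_n$, that is, $l_n=k^{>m_n}$. In that case $W_{l_n-k}$ is $\F_{m_n}$-measurable, so $\|E[\Psi\mid\F_{m_n}]\|_2\ge\delta$. Letting $n\to\infty$ gives $k\in\mathcal A$. This proves \eqref{claim}.

\emph{Step 5: the tail.} The copies with $j\ge2$ are independent. So the Cauchy--Schwarz inequality gives
\[
\mathbf E\Big|\prod_ja_m^j(l)\Big|\le\|a_m^1(l)\|_2\,\|a_m^2(l)\|_2\prod_{j\ge3}\|a_m^j(l)\|_2 .
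\]
By \eqref{bessel} and \eqref{claim}, for sufficiently negative $m$ the terms of \eqref{cond} that do not come from $\mathcal A$ have total $L^1$ norm at most $\delta$. For such $m$ we may also assume that the elements of $\mathcal A$ have distinct truncations.

Let $k\in\mathcal A$. The variable $W_{k-k^{>m}}$ is $\F_m$-measurable, so \eqref{int}, applied to $k-k^{>m}$, gives
\[
\prod_ja_m^j(k^{>m})=\prod_ja_m^j(k).
\]
As $m\to-\infty$, the right side converges in $L^1$ to $\prod_jE[F_j\,e(t_jW_k)\mid\omega](\omega^j)$. Indeed, each factor converges by \eqref{rev}. For $j>J$, its $L^1$ distance from $1$ is at most $E|1-e(t_jW_k)|$, which is summable by \eqref{sum}.

Put $\G_{-\infty}=\bigcap_m\G_m$. By reverse martingale convergence, $\mathbf E[F\mid\G_{-\infty}]$ is within $\delta$ in $L^1$ of a function of the environments. Since $\delta$ is arbitrary, it is itself such a function. The products $F$ span a dense subspace of $L^2(\G_0)$. Therefore
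\[
\G_{-\infty}\subset\sigma(\omega^j:j\ge1).
\]
The tail of $X$ is contained in $\G_{-\infty}$, and the vectors $(\omega_n^j)_{j\ge1}$ are iid in $n$. Since $X$ has finitely many states, its tail is trivial by (f).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
i. Put $q=\lfloor r/15\rfloor$ and fix an irrational $\alpha$. For a uniform angle $t$, the event $|\cos t|\le1/2$ has probability $1/3$, and on $[-1/2,1/2]$ the density of $\cos t$ is less than $0.37$. So for any set $B$ of at most $q$ real numbers,
\[
P\big(|\cos t|\le\tfrac12,\ \operatorname{dist}(\cos t,B)\ge\tfrac1{5q}\big)\ge\tfrac13-0.37\cdot\tfrac25>0.18 .
\]
This event is a union of at most $2q+2$ arcs. The sequence $n\alpha$ is equidistributed modulo one, uniformly over arcs. After scaling, we find $N\ge3$ such that, for all $R\ge0$, all $\phi$ and all such $B$,
\begin{equation}\label{dist}
\frac1N\sum_{n=1}^N\operatorname{dist}\big(R\cos(2\pi\alpha n+\phi),B\big)^2\ge\frac{R^2}{150q^2}.
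\end{equation}

Let $f=r^{-2}+(1-r^{-2})\kappa$, where $\kappa$ is an even probability density concentrated near $\pm\alpha$. Then $\sigma=1$ and $s\ge1/r$. Let $\mathbf X$ consist of the first $N$ terms of a centered process with density $f$. Let $\Pi$ be the orthogonal projection in $\R^N$ onto the span of $(\cos2\pi\alpha n)_n$ and $(\sin2\pi\alpha n)_n$. As $\kappa$ concentrates,
\[
N^{-1}E|\mathbf X-\Pi\mathbf X|^2\longrightarrow r^{-2}(N-2)/N .
\]
Fix $\kappa$ for which the left side is at most $r^{-2}$. The vector $\Pi\mathbf X$ is a sinusoid with a random amplitude $R$, and $ER^2\ge N^{-1}E|\Pi\mathbf X|^2\ge1-r^{-2}\ge3/4$. If the process took at most $q$ values, \eqref{dist} would give $r^{-2}\ge1/(200q^2)$. This contradicts $q\le r/15$.

ii. Let $\Delta$ be the step of the progression, and let $\widehat X_0$ be the best affine prediction of $X_0$ from the past. Let $\widetilde X_0$ be a nearest point to $\widehat X_0$ in the progression. The integer variable $D=(X_0-\widetilde X_0)/\Delta$ satisfies $|D|\le2|X_0-\widehat X_0|/\Delta$, so $ED^2\le4s^2/\Delta^2$. The entropy rate of $X$ is at most the entropy of $D$. The entropy of an integer variable tends to zero with its second moment, uniformly over its law. Hence $s/\Delta$ is bounded below by an absolute positive constant. Since $\sigma\le q\Delta$, the result follows.
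\end{proof}

\end{document}
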